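\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}

\begin{document}

\title[Opial's property and complexity]{Opial's property and the complexity of equilibrium problems and fixed point problems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper determines the uniformly convex Banach spaces in which an equilibrium problem and the fixed point problem of a nonexpansive mapping can be solved together at a guaranteed rate. A rate exists if and only if an ultrapower of the space has Opial's property. The number of evaluations needed is bounded below and above by polynomials in the numbers of pairwise obtuse unit vectors. The upper bound comes from a new hybrid method, which converges strongly to the nearest common solution exactly in the spaces with Opial's property. For $p\ne2$ no method has a rate in $L^p$ or $\ell^p$, and $e^{\Theta(d)}$ evaluations are needed in $\ell_p^d$, although each problem alone has a dimension-free rate.
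\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $X$ be a real Banach space, $C\subset X$ a nonempty closed convex set and $f:C\times C\to\R$ a bifunction. The equilibrium problem (EP) asks for a point $x^*\in C$ with
\begin{equation}\label{EP}
f(x^*,y)\ge0,\quad\forall y\in C.
\end{equation}
We write $EP(f,C)$ for the set of these points. Variational inequalities and convex programs are special cases \cite{BO}. Given also a nonexpansive mapping $S:C\to C$ with fixed point set $F(S)$, we study the problem
\begin{equation}\label{CP}
\text{find}\quad x^*\in\Omega:=EP(f,C)\cap F(S).
\end{equation}

In Hilbert spaces, (\ref{CP}) is solved by hybrid methods, which go back to Haugazeau \cite{Ha} and to Nakajo and Takahashi \cite{NT}. Building on work of Malitsky and Semenov \cite{MS}, Hieu \cite{H} proposed in 2015 the method
\begin{equation}\label{Hieu}
\left\{
\begin{array}{l}
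y_{n+1}=\argmin_{y\in C}\{\lambda f(y_n,y)+\frac12\|x_n-y\|^2\},\\
z_{n+1}=\alpha_ny_{n+1}+(1-\alpha_n)Sy_{n+1},\\
C_n=\{z:\|w_{n+1}-z\|^2\le\|x_n-z\|^2+\epsilon_n\},\\
Q_n=\{z:\langle x_0-x_n,z-x_n\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}(x_0).
\end{array}\right.
\end{equation}
Here $w_{n+1}$ is whichever of $y_{n+1},z_{n+1}$ lies farther from $x_n$, and $\epsilon_n$ is an explicit correction. For monotone bifunctions of Lipschitz type, he proved strong convergence to $P_\Omega(x_0)$. Adding up the estimates in his proof also gives a rate: the residuals fall below $\varepsilon$ within $O(\varepsilon^{-2})$ iterations, whatever the dimension. Both properties rest on the fact that
\begin{equation}\label{bisector}
\{z:\|Su-z\|\le\|u-z\|\}
\end{equation}
is a halfspace containing $F(S)$.

In other spaces the set (\ref{bisector}) need not be convex, and the literature avoids it in two ways. The first is to assume that $S$ is relatively nonexpansive, that is, quasi-nonexpansive for a Bregman distance \cite{MT05,TZ}. This class does not contain all nonexpansive mappings (see Example 1). The second, due to Xu \cite{X} and to Matsushita and Takahashi \cite{MT08}, uses convex hulls of approximate fixed points. With $J$ the duality mapping, the method of \cite{MT08} is
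\begin{equation}\label{MT}
\left\{
\begin{array}{l}
C_n=\overline{\co}\{z\in C:\|z-Sz\|\le t_n\|x_n-Sx_n\|\},\\
D_n=\{z\in C:\langle x_n-z,J(x_0-x_n)\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap D_n}(x_0).
\end{array}\right.
\end{equation}
A single step of (\ref{MT}) uses the values of $S$ on the whole of $C$.

Taken separately, the two problems in (\ref{CP}) cause no difficulty. Each has a dimension-free rate in every uniformly convex space (Remark \ref{rem.final}). Moreover, a fixed point of an $\ell_p$-nonexpansive mapping of a cube can now be approximated with polynomially many evaluations \cite{HLSW}, and in time polynomial in the dimension and $\log(1/\varepsilon)$ \cite{FK}. For even $p$ this holds on well-described convex sets \cite{DFZ}. These results produce some fixed point, and do not say whether one can be found that also solves (\ref{EP}).

In this paper we determine the uniformly convex spaces in which (\ref{CP}) can be solved at a guaranteed rate. The answer depends on one geometric quantity. Let $N_X(c)$ be the largest number of unit vectors $z_i$, with norming functionals $\xi_i$, such that $\xi_i(z_j)\le-c$ for all $i\ne j$. Let $Q_X(\varepsilon)$ be the worst-case number of evaluations of $S$ needed to bring the residuals of (\ref{CP}) below $\varepsilon$ when $C$ lies in the unit ball. We prove the following.
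\begin{itemize}
\item A hybrid method which makes the cuts (\ref{bisector}) at averages of its iterates converges strongly to $P_\Omega(x_0)$, for all data, if and only if $X$ has Opial's property (Theorem \ref{theo.1}).
\item There are $c$ and $K$, depending only on $\varepsilon$ and the modulus of convexity, such that
$$\tfrac{\varepsilon}{3}N_X(3\varepsilon)-1\le Q_X(\varepsilon)\le N_X(c)^K.$$
The lower bound holds for all methods, even randomized ones. The upper bound is achieved by the hybrid method (Theorem \ref{theo.2}).
\item A rate exists if and only if an ultrapower of $X$ has Opial's property (Theorem \ref{theo.3}). For $p\ne2$ this excludes $\ell^p$, $L^p$ and Sobolev spaces, under every equivalent uniformly convex norm. It admits some spaces which are not isomorphic to a Hilbert space.
\item In $\ell_p^d$ with $p\ne2$, the complexity at a small fixed accuracy is $e^{\Theta(d)}$. This is so even when (\ref{EP}) is a linear program with $2d+1$ constraints and $S$ is a retraction onto a segment (Theorem \ref{theo.4}).
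\end{itemize}
Our bounds count evaluations of $S$ and optimization programs. The projection step of our method is nonconvex, and we do not bound its arithmetic cost.

Section \ref{pre} collects definitions and two lemmas. Section \ref{main} presents the algorithm and studies its convergence. Section \ref{comp} proves the complexity bounds, and Section \ref{ex} contains three examples.

\section{Preliminaries}\label{pre}

Throughout, $X\ne\{0\}$ is a real uniformly convex Banach space with closed unit ball $B_X$. We fix a function $\delta:(0,2]\to(0,1]$ such that $\|(x+y)/2\|\le1-\delta(t)$ whenever $x,y\in B_X$ and $\|x-y\|\ge t$. Put $\omega(t)=\frac t2\,\delta(\frac t2)$. Dividing $x$ and $y$ by $\max\{\|x\|,\|y\|\}\in[t/2,2]$ shows that
\begin{equation}\label{uc}
\|x\|,\|y\|\le2,\ \ \|x-y\|\ge t\quad\Longrightarrow\quad\Big\|\frac{x+y}2\Big\|\le\max\{\|x\|,\|y\|\}-\omega(t).
\end{equation}
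The space $X$ is reflexive and has the Kadec--Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. The metric projection $P_D$ onto a nonempty closed convex set $D$ is well defined, and $F(S)$ is closed and convex \cite{GK}. A norming functional of $z\ne0$ is a functional $\xi\in X^*$ with $\|\xi\|=1$ and $\xi(z)=\|z\|$.

\begin{definition}[\cite{O}]
The space $X$ has Opial's property if $x_n\rightharpoonup x$ and $y\ne x$ imply
$$\liminf_{n\to\infty}\|x_n-x\|<\liminf_{n\to\infty}\|x_n-y\|.$$
\end{definition}

Hilbert spaces and the spaces $\ell^p$, $1<p<\infty$, have this property. The spaces $L^p[0,1]$, $p\ne2$, do not \cite{O}.

\begin{definition}
Let $0<c\le1$. A family of unit vectors $z_i$, with norming functionals $\xi_i$, is a $c$-obtuse system if $\xi_i(z_j)\le-c$ for all $i\ne j$. The obtuse number $N_X(c)$ is the supremum of the sizes of finite $c$-obtuse systems in $X$.
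\end{definition}

The pair $z,-z$ shows that $N_X(c)\ge2$. In a Hilbert space, expanding $\|\sum z_i\|^2\ge0$ gives Rankin's bound $N_X(c)\le1+1/c$ \cite{R}.

Fix a free ultrafilter $\U$ on $\mathbb N$. The ultrapower $X_\U$ consists of the bounded sequences $(x^\nu)$ in $X$, with the norm $\lim_\U\|x^\nu\|$, modulo the sequences of norm zero. We use the following standard facts \cite{He}. The space $X_\U$ is uniformly convex. A bounded sequence $(\xi^\nu)$ in $X^*$ defines the functional $(x^\nu)\mapsto\lim_\U\xi^\nu(x^\nu)$. An ultraproduct of subspaces of dimension at most $n$ has dimension at most $n$. Every separable space which is finitely representable in $X$ embeds isometrically in $X_\U$.

We assume that $\Omega\ne\emptyset$ and that $f$ satisfies the following conditions.
\begin{itemize}
\item[(A1)] $f(x,x)=0$, and $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
\item[(A2)] $f$ is of Lipschitz type \cite{M}: there are $c_1,c_2>0$ such that
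$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,\quad\forall x,y,z\in C.$$
\item[(A3)] $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$.
\end{itemize}
These follow from the conditions imposed in \cite{H}. For $0<\lambda<\frac1{2(c_1+c_2)}$ put
$$Tu=\argmin_{y\in C}\Big\{\lambda f(u,y)+\frac12\|u-y\|^2\Big\},\qquad\theta=2\lambda(c_1+c_2),\qquad\kappa=\frac{1+\theta}{1-\theta}.$$
The minimizer exists and is unique, since the objective is lower semicontinuous, coercive and strictly convex. The first lemma is a version of the usual extragradient estimate which needs no inner product.

\begin{lemma}\label{lem.cut}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[\rm i.] If $u,v\in C$ and $f(Tu,v)\le0$, then $\|u-Tu\|\le\kappa\|u-v\|$.
\item[\rm ii.] If $u_j\in C$, $u_j\to\bar x$ and $f(Tu_j,\bar x)\le0$ for all $j$, then $\bar x\in EP(f,C)$.
\item[\rm iii.] $EP(f,C)=\{z\in C:f(y,z)\le0,\ \forall y\in C\}$. In particular, this set is closed and convex.
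\end{itemize}
\end{lemma}

\begin{proof}
i. Put $a=\|u-Tu\|$ and $b=\|u-v\|$. The minimality of $Tu$ and (A2) give
$$a^2-b^2\le2\lambda\big(f(u,v)-f(u,Tu)\big)\le2\lambda\big(f(Tu,v)+c_1a^2+c_2(a+b)^2\big)\le\theta(a+b)^2.$$
Hence $a-b\le\theta(a+b)$, that is, $a\le\kappa b$.

ii. By i., $Tu_j\to\bar x$. Applying (A2) to $u_j,Tu_j,\bar x$ gives $f(u_j,\bar x)\le f(u_j,Tu_j)+o(1)$. For $v\in C$, we apply (A2) to $u_j,\bar x,v$ and then use the minimality of $Tu_j$:
$$f(\bar x,v)\ge f(u_j,v)-f(u_j,Tu_j)-c_2\|\bar x-v\|^2-o(1)\ge-\Big(\frac1{2\lambda}+c_2\Big)\|\bar x-v\|^2-o(1).$$
Let $j\to\infty$ and replace $v$ by $\bar x+t(v-\bar x)$, $0<t<1$. Convexity gives $tf(\bar x,v)\ge-O(t^2)$, so $f(\bar x,v)\ge0$.

iii. One inclusion is (A1). The other is ii. for a constant sequence.
\end{proof}

The second lemma is the convex approximation property of Bruck \cite{B}. We include the standard halving proof, because we need the dependence on $\delta$. In an average, points may be repeated.

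\begin{lemma}\label{lem.av}
Let $a=\max\{\frac12,1-\delta(1)\}$ and $a^k/(1-a)<\eta$. If $Z\subset B_X$, then every point of $\co Z$ is at distance less than $\eta$ from an average of $2^k$ points of $Z$.
\end{lemma}

\begin{proof}
For $x,y\in B_X$, one of $\|x+y\|$ and $\|x-y\|$ is at most $2a$. By induction, any $2^j$ vectors of $B_X$ have a signed sum of norm at most $(2a)^j$. Split $2^{j+1}$ given points of $Z$ into pairs and apply this to the half-differences of the pairs. The signs select one point from each pair, and the average of the selected points is within $a^j$ of the average of all the points. Hence an average of $2^n$ points, $n\ge k$, is within $a^k/(1-a)$ of an average of $2^k$ points. As $n$ varies, these averages are dense in $\co Z$.
\end{proof}

\section{Convergence analysis}\label{main}

We now state the algorithm. It keeps all its cuts, as the shrinking projection method \cite{TTK} does. The new feature is the choice of the points at which the cuts are made.

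\begin{algorithm}[The hybrid algorithm with averaged test points]\label{alg}
\textbf{Initialization.} Choose $x_0\in X$ and set $C_0=C$, $n=1$. The parameters satisfy
\begin{itemize}
\item[a.] $0<\lambda<\frac1{2(c_1+c_2)}$, $\tau_n>0$ and $\tau_n\to0$;
\item[b.] $\{k_n\}$ is a nondecreasing sequence of nonnegative integers.
\end{itemize}
\textbf{Step 1.} Choose $x_n\in C_{n-1}$ with $\|x_n-x_0\|\le\dist(x_0,C_{n-1})+\tau_n$.

\noindent\textbf{Step 2.} Let $U_n$ be the set of averages of $2^{k_n}$ points of $\{x_1,\dots,x_n\}$. Compute $Tu$ and $Su$ for each $u\in U_n$ that has not been treated before.

\noindent\textbf{Step 3.} Put
$$C_n=\{z\in C:\ f(Tu,z)\le0\ \text{ and }\ \|Su-z\|\le\|u-z\|,\ \ \forall u\in U_n\}.$$
Increase $n$ by one and return to Step 1.
\end{algorithm}

\begin{remark}\label{rem.def}
We call the elements of $U_n$ test points. Each of them lies in $C$ and costs one optimization program and one evaluation of $S$. The sets $U_n$ increase, so the sets $C_n$ decrease. By (A1) and the nonexpansiveness of $S$, we have $\Omega\subset C_n$. Hence Step 1 can always be carried out.
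\end{remark}

The next lemma expresses Opial's property through obtuse systems. It is in the spirit of the link between this property and the duality mapping found by Gossez and Lami Dozo \cite{GL}.

\begin{lemma}\label{lem.opial}
{\rm i.} If $X$ contains an infinite $c$-obtuse system, then $X$ fails Opial's property.

{\rm ii.} Assume that $X$ fails Opial's property. Let $D$ be dense in $X\setminus\{0\}$, and prescribe a norming functional for each point of $D$. Then there are $c\in(0,1]$ and a sequence $z_i\in D$ whose prescribed functionals $\xi_i$ satisfy $\xi_i(z_j)\le-c\|z_j\|$ for all $i\ne j$.
\end{lemma}

\begin{proof}
i. Pass to a subsequence with $z_j\rightharpoonup m$. Then $\xi_i(m)\le-c$, and so
\begin{equation}\label{far}
\|z_i-m\|\ge\xi_i(z_i-m)\ge1+c=\|z_i\|+c.
\end{equation}

ii. There are $u_i\rightharpoonup0$ and $e\ne0$ with $\liminf\|u_i+e\|\le\liminf\|u_i\|$. After passing to a subsequence, $g(t)=\lim\|u_i+te\|$ exists for all $t\in[0,1]$, and $g(1)\le g(0)$. Uniform convexity gives $g(\frac12)<g(0)$. Since $g$ is continuous, there is $t\in(0,\frac12)$ with $g(t)>g(\frac12)$. Choose $z_i\in D$ with $\|z_i-u_i-te\|\to0$. Then $z_i\rightharpoonup te$, and the inequality
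$$\|z_i+(\tfrac12-t)e\|\ge\|z_i\|+(\tfrac12-t)\xi_i(e)$$
shows that $\limsup\xi_i(e)<0$. We may assume that $\xi_i\rightharpoonup\xi$, so that $\xi(te)=-2\gamma$ with $\gamma>0$.

For all large $i$ we have $\xi_i(te)<-\gamma$ and $\xi(z_i)<-\gamma$. For each such $i$, both $\xi_i(z_j)<-\gamma$ and $\xi_j(z_i)<-\gamma$ hold for all large $j$. By induction we extract a subsequence with $\xi_i(z_j)<-\gamma$ for all $i\ne j$. Take $c=\gamma/\sup_j\|z_j\|$.
\end{proof}

All our negative results use the following data.

\begin{lemma}\label{lem.test}
Let $0\in C\subset B_X$, $0<c\le1$ and $\ell\in X^*$ with $\|\ell\|=1$. Let $b\in C$ satisfy $\ell(b)\ge c$, and let $\xi$ be a norming functional of $b$. With $h=\max\{c-\ell,0\}$, put
$$f_\ell(x,y)=\frac8c\big(h(y)-h(x)\big),\qquad S_bx=\min\Big\{1,\max\Big\{0,\frac{\xi(x)}{\|b\|}\Big\}\Big\}\,b.$$
\begin{itemize}
\item[\rm i.] $f_\ell$ is monotone, weakly continuous, and satisfies {\rm(A1)--(A3)} with $c_1=c_2=\frac18$. Its solution set is $\{x\in C:\ell(x)\ge c\}$.
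\item[\rm ii.] $S_b:C\to C$ is nonexpansive, $F(S_b)=[0,b]$, and $S_bx=0$ whenever $\xi(x)\le0$.
\item[\rm iii.] For $f=f_\ell$ and $\lambda=1$, we have $\|x-Tx\|+\|x\|\ge\frac{3c}4$ for all $x\in C$.
\end{itemize}
\end{lemma}

\begin{proof}
Part i. holds because $h$ is convex and weakly continuous, $h\ge0=h(b)$, and $f_\ell(x,y)+f_\ell(y,z)=f_\ell(x,z)$. Part ii. follows from the definition and $\|\xi\|=1$. For iii., comparing $Tx$ with $b$ gives $\frac8ch(Tx)\le\frac12\|x-b\|^2\le2$. Thus $\|x-Tx\|+\|x\|\ge\ell(Tx)\ge3c/4$.
\end{proof}

\begin{lemma}\label{lem.few}
Let $z_0,z_1,\dots$ be a finite or infinite $c$-obtuse system with functionals $\xi_0,\xi_1,\dots$, and put
\begin{equation}\label{pyramid}
\ell=-\xi_0,\qquad b_i=\frac{c\,z_i}{\ell(z_i)}\quad(i\ge1),\qquad C=\overline{\co}\{0,b_1,b_2,\dots\}.
\end{equation}
Then $\ell(b_i)=c$ and $c\le\|b_i\|\le1$. For every $x\in C$, at most $2/c$ indices $i\ge1$ satisfy $\xi_i(x)>0$.
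\end{lemma}

\begin{proof}
The first statement follows from $c\le\ell(z_i)\le1$. Let $x=\sum_j\alpha_jz_j$ be a finite sum with $\alpha_j\ge0$, and put $\alpha=\sum_j\alpha_j$. Then $\xi_i(x)\le\alpha_i-c(\alpha-\alpha_i)$. So $\xi_i(x)>0$ requires $\alpha_i>c\alpha/(1+c)$, which holds for at most $(1+c)/c\le2/c$ indices. The bound passes to the closure, since finitely many strict inequalities define an open set.
\end{proof}

Our first main result is the following.

\begin{theorem}\label{theo.1}
Let $X$ be uniformly convex and let $k_n\to\infty$.
\begin{itemize}
\item[\rm i.] Assume that $X$ has Opial's property, $f$ satisfies {\rm(A1)--(A3)}, $S:C\to C$ is nonexpansive and $\Omega\ne\emptyset$. Then every sequence $\{x_n\}$ produced by Algorithm \ref{alg} converges strongly to $P_\Omega(x_0)$.
\item[\rm ii.] If $X$ fails Opial's property, there are such data $C,f,S$ and a point $x_0$ for which $\{x_n\}$ has no weak cluster point in $\Omega$, provided $\sup_n\tau_n$ is small enough.
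\end{itemize}
\end{theorem}

\begin{proof}
The set $\Omega$ is closed and convex. Put $x^\dagger=P_\Omega(x_0)$. By Remark \ref{rem.def},
\begin{equation}\label{bounded}
\|x_n-x_0\|\le\|x^\dagger-x_0\|+\tau_n.
\end{equation}
The first two claims prove i., and the third proves ii.

\noindent\textbf{Claim 1.} Under the assumptions of i., every weak cluster point $\bar x$ of $\{x_n\}$ lies in $\Omega$.

Since $k_n\to\infty$, the test points are dense in $\co\{x_n:n\ge1\}$. By Mazur's theorem there are test points $u_j\to\bar x$. For fixed $j$ and all large $n$, the point $x_n$ satisfies both cuts made at $u_j$. The first cut is closed and convex, so $f(Tu_j,\bar x)\le0$. Lemma \ref{lem.cut}.ii gives $\bar x\in EP(f,C)$. The second cut gives, for large $n$,
$$\|x_n-S\bar x\|\le\|x_n-Su_j\|+\|u_j-\bar x\|\le\|x_n-\bar x\|+2\|u_j-\bar x\|.$$
Take lower limits along a subsequence $x_{n_i}\rightharpoonup\bar x$, and then let $j\to\infty$. We get $\liminf\|x_{n_i}-S\bar x\|\le\liminf\|x_{n_i}-\bar x\|$. Opial's property forces $S\bar x=\bar x$.

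\noindent\textbf{Claim 2.} Under the assumptions of i., $x_n\to x^\dagger$.

By (\ref{bounded}), the sequence is bounded and each weak cluster point satisfies $\|\bar x-x_0\|\le\|x^\dagger-x_0\|$. By Claim 1, $\bar x=x^\dagger$. Thus $x_n-x_0\rightharpoonup x^\dagger-x_0$. The norms also converge, by (\ref{bounded}) and weak lower semicontinuity. The Kadec--Klee property completes the argument.

\noindent\textbf{Claim 3.} Statement ii. holds.

The norm of a reflexive space is Fr\'echet differentiable on a dense set \cite{P}. Apply Lemma \ref{lem.opial}.ii to this set and normalize. We obtain an infinite $c$-obtuse system $z_0,z_1,\dots$ such that the norm is Fr\'echet differentiable at $z_1$. Take $\ell,b_i,C$ from (\ref{pyramid}), and let $f=f_\ell$ and $S=S_{b_1}$. Then $\Omega=\{b_1\}$.

As $R\to\infty$, we have $\|Rz_1+b_j\|=R+\xi_1(b_j)+o(1)$ uniformly in $j$. Also $\xi_1(b_j)\le-c^2$ for $j\ge2$. So for a large $R$ the point $x_0=-Rz_1$ satisfies
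\begin{equation}\label{near}
\|b_j-x_0\|\le R-c^2/2,\quad\forall j\ge2.
\end{equation}
Let $\tau_n\le c^2/2$ for all $n$. We show by induction that $\xi_1(x_n)\le0$ for $n\ge1$.

Assume this for the indices below $n$. Then $Su=0$ at each of the finitely many test points $u$ defining $C_{n-1}$. By Lemma \ref{lem.few}, some $j\ge2$ has $\xi_j(u)\le0$ at all of them. Hence
$$\|u-b_j\|\ge\xi_j(b_j-u)\ge\|b_j\|=\|Su-b_j\|.$$
Since $b_j\in EP(f,C)$, it follows that $b_j\in C_{n-1}$. Step 1 and (\ref{near}) now give $\xi_1(x_n)+R=\xi_1(x_n-x_0)\le R$. This completes the induction. As $\xi_1(b_1)>0$, the point $b_1$ is not a weak cluster point of $\{x_n\}$.
\end{proof}

\section{Complexity analysis}\label{comp}

Theorem \ref{theo.1} concerns one algorithm. In this section we consider all methods.

\begin{definition}\label{def.Q}
An instance is a triple $(C,f,S)$ such that $C\subset B_X$ is closed and convex, $f$ satisfies (A1)--(A3) with $c_1+c_2\le\frac14$, $S:C\to C$ is nonexpansive, and $\Omega\ne\emptyset$. We take $\lambda=1$, so that $\kappa\le3$. A point $x\in C$ is an $\varepsilon$-solution if
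$$\|x-Tx\|\le\varepsilon\quad\text{and}\quad\|x-Sx\|\le\varepsilon.$$
A deterministic method with $n$ evaluations knows $C$ and $f$. It chooses points $u_1,\dots,u_{n+1}\in C$, where $u_j$ is an arbitrary function of $Su_1,\dots,Su_{j-1}$, and it returns $u_{n+1}$. A randomized method is a random choice of a deterministic one.

We denote by $Q_X(\varepsilon)$ the least $n$ for which a deterministic method returns an $\varepsilon$-solution of every instance. We denote by $R_X(\varepsilon)$ the least $n$ for which a randomized method does so with probability at least $\frac12$ on every instance. Either number may be infinite.
\end{definition}

Any problem on a bounded set becomes an instance after rescaling $C$ and $f$. The $0$-solutions are exactly the points of $\Omega$, by Lemma \ref{lem.cut}.

The proof of Theorem \ref{theo.1} used a weakly convergent subsequence. The next lemma is a finite substitute: it finds a point $m$ close to the convex hull of every large part of a subsequence. Its proof uses the principle behind hybrid methods, that the distance from an anchor to shrinking convex sets increases.

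\begin{lemma}\label{lem.centre}
Let $0<\eta\le1$, let $b\ge2$ be an integer, and put $L=\lfloor1/\omega(\eta)\rfloor$ and $M=b^{L+1}$. For any $x_1,\dots,x_M\in B_X$ there are an integer $s\ge1$, a set $I\subset\{1,\dots,M\}$ with $|I|=bs$, and a point $m$ such that
\begin{equation}\label{centre}
\dist\big(m,\co\{x_i:i\in I'\}\big)<\eta\quad\text{for every }I'\subset I\text{ with }|I'|\ge s.
\end{equation}
\end{lemma}

\begin{proof}
Let $m_I$ be the point of least norm in $\co\{x_i:i\in I\}$. Start with $I=\{1,\dots,M\}$. As long as some $I'\subset I$ has $|I'|=|I|/b$ and $\|m_{I'}\|\ge\|m_I\|+\omega(\eta)$, replace $I$ by $I'$. The norms lie in $[0,1]$, so there are at most $L$ replacements. The final set has $bs$ elements, where $s$ is a positive integer.

Put $m=m_I$, and let $I'\subset I$ have $s$ elements. Then $\|m\|\le\|m_{I'}\|<\|m\|+\omega(\eta)$. The midpoint of $m$ and $m_{I'}$ lies in $\co\{x_i:i\in I\}$, so its norm is at least $\|m\|$. By (\ref{uc}), $\|m-m_{I'}\|<\eta$. Larger sets $I'$ have larger convex hulls.
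\end{proof}

\begin{theorem}\label{theo.2}
Let $0<\varepsilon\le\frac13$. There are $c\in(0,1)$ and integers $k,K$, depending only on $\varepsilon$ and $\delta$, such that
\begin{equation}\label{twosided}
\frac\varepsilon3N_X(3\varepsilon)-1\le R_X(\varepsilon)\le Q_X(\varepsilon)\le N_X(c)^K.
\end{equation}
If $N_X(c)<\infty$, then Algorithm \ref{alg} with $k_n\equiv k$ finds an $\varepsilon$-solution among its first $N_X(c)^K$ test points. If $\delta$ is of power type, then $1/c$ and $K$ are bounded by polynomials in $1/\varepsilon$.
\end{theorem}

\begin{proof}
The middle inequality is clear. We prove the other two in three steps.

\noindent\textbf{Claim 1.} The first inequality in (\ref{twosided}) holds.

Let $z_0,\dots,z_N$, $N\ge1$, be a $3\varepsilon$-obtuse system. Use (\ref{pyramid}) and Lemma \ref{lem.test} with $3\varepsilon$ in place of $c$. This gives $N$ instances $(C,f_\ell,S_{b_i})$, where $S_{b_i}$ is formed with $\xi_i$. They have the same $C$ and the same bifunction.

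Run a deterministic method with $n$ evaluations and answer $0$ to each evaluation. Let $u_1,\dots,u_{n+1}$ be the resulting points. If $\xi_i(u_j)\le0$ for all $j$, this is also the run on the $i$-th instance, and $S_{b_i}u_{n+1}=0$. By Lemma \ref{lem.test}.iii, the two residuals of $u_{n+1}$ then add up to at least $9\varepsilon/4$, so the method fails. By Lemma \ref{lem.few}, it succeeds on at most $2(n+1)/(3\varepsilon)$ of the instances.

A successful randomized method solves at least $N/2$ of them on average. Hence $n+1\ge3\varepsilon N/4\ge\varepsilon(N+1)/3$, which proves the claim.

We turn to the upper bound. Put
$$\sigma=\omega(\varepsilon),\qquad c=\sigma^2/16,\qquad\eta=\sigma^2/24,$$
and note that $\sigma\le\varepsilon/2$. Let $k$ be the least integer allowed by Lemma \ref{lem.av} for this $\eta$. We may assume that $N=N_X(c)$ is finite. Put $b=2N+1$ and take $L,M$ from Lemma \ref{lem.centre}. Run $M$ iterations of Algorithm \ref{alg} with $k_n\equiv k$, and apply that lemma to $x_1,\dots,x_M$.

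Let $I_1$ consist of the $s$ smallest elements of $I$, and let $I_2=I\setminus I_1$, so that $|I_2|=2Ns$. By (\ref{centre}) and Lemma \ref{lem.av}, some average $u$ of $2^k$ points $x_i$, $i\in I_1$, satisfies $\|u-m\|<2\eta$. This is a test point, and it was treated before any $x_i$ with $i\in I_2$ was chosen. Therefore
\begin{equation}\label{later}
f(Tu,x_i)\le0,\qquad\|Su-x_i\|\le\|u-x_i\|,\qquad\forall i\in I_2.
\end{equation}
We show that $u$ is an $\varepsilon$-solution.

\noindent\textbf{Claim 2.} $\|u-Tu\|\le\varepsilon$.

By (\ref{centre}), there is $v\in\co\{x_i:i\in I_2\}$ with $\|v-m\|<\eta$. By (\ref{later}) and convexity, $f(Tu,v)\le0$. Lemma \ref{lem.cut}.i gives $\|u-Tu\|\le3\|u-v\|\le9\eta\le\varepsilon$.

\noindent\textbf{Claim 3.} $\|u-Su\|\le\varepsilon$.

Suppose that $e=u-Su$ has norm greater than $\varepsilon$. For $i\in I_2$ put $g_i(t)=\|x_i-u+te\|$. This function is $2$-Lipschitz and is at most $2$ on $[0,1]$. By (\ref{later}), $g_i(1)\le g_i(0)$. So (\ref{uc}) gives $g_i(\frac12)\le g_i(0)-\sigma$. For $t=\sigma/4$ we obtain
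$$g_i(t)\ge g_i(0)-\sigma/2\ge g_i(\tfrac12)+\sigma/2.$$
Put $z_i=x_i-u+te$. Then $0<\|z_i\|\le2$. Let $\xi_i$ be a norming functional of $z_i$. From $g_i(\frac12)\ge g_i(t)+(\frac12-t)\xi_i(e)$ we get $\xi_i(e)\le-\sigma$.

Call $j\in I_2$ exceptional for $i$ if $\xi_i(x_j-m)\ge\eta$. By (\ref{centre}), at most $s-1$ indices are exceptional for $i$. Every other $j\in I_2$ satisfies
\begin{equation}\label{obt}
\xi_i(z_j)=\xi_i(x_j-m)+\xi_i(m-u)+t\xi_i(e)\le3\eta-\frac{\sigma^2}4=-\frac{\sigma^2}8\le-c\|z_j\|.
\end{equation}
Join two distinct elements of $I_2$ by an edge if one is exceptional for the other. Every nonempty induced subgraph has average degree at most $2s-2$, so it has a vertex of at most this degree. Select such a vertex, delete it together with its neighbours, and repeat. We select at least $2Ns/(2s-1)>N$ vertices, no two of them adjacent. By (\ref{obt}), the corresponding vectors $z_i/\|z_i\|$ form a $c$-obtuse system. This contradicts the definition of $N$ and proves the claim.

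The number of test points is at most $M^{2^k}$. Since $2N+1\le N^3$, we can take $K=3(L+1)2^k$. If $\delta$ is of power type, then $1/\sigma$, $1/\eta$, $L$ and $2^k$ are all bounded by polynomials in $1/\varepsilon$.
\end{proof}

\begin{corollary}\label{cor.1}
Let $X_1,X_2,\dots$ be uniformly convex spaces with a common function $\delta$. Then $Q_{X_d}(\varepsilon)$ is bounded in $d$ for every $\varepsilon$ if and only if $N_{X_d}(c)$ is bounded in $d$ for every $c$. The same equivalence holds for polynomial growth and for subexponential growth, and with $R_{X_d}$ in place of $Q_{X_d}$.
\end{corollary}

\begin{proof}
The constants in (\ref{twosided}) do not depend on $d$.
\end{proof}

We can now describe the spaces in which a rate exists.

\begin{theorem}\label{theo.3}
For a uniformly convex Banach space $X$, the following are equivalent.
\begin{itemize}
\item[\rm i.] $Q_X(\varepsilon)<\infty$ for every $\varepsilon>0$.
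\item[\rm ii.] $R_X(\varepsilon)<\infty$ for every $\varepsilon>0$.
\item[\rm iii.] $N_X(c)<\infty$ for every $c\in(0,1]$.
\item[\rm iv.] The ultrapower $X_\U$ has Opial's property.
\item[\rm v.] For every $\varepsilon>0$, some deterministic method with a bounded number of evaluations finds an $\varepsilon$-solution of all instances in which $C=B_X$ and $S$ is a linear projection of norm one. Here $S$ may be evaluated anywhere in $X$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{theo.2} shows that i., ii. and iii. are equivalent. Clearly i. implies v. Two claims remain.

\noindent\textbf{Claim 1.} Statements iii. and iv. are equivalent.

Let $N_X(c)=\infty$. For each $\nu$, take a $c$-obtuse system $z_1^\nu,\dots,z_\nu^\nu$ with functionals $\xi_i^\nu$. The vectors $(z_i^\nu)_\nu$ and the functionals $(\xi_i^\nu)_\nu$, with zero terms for $\nu<i$, form an infinite $c$-obtuse system in $X_\U$. By Lemma \ref{lem.opial}.i, iv. fails.

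Conversely, suppose that iv. fails. For each nonzero $z\in X_\U$, choose a representative with nonzero terms $z^\nu$, and prescribe the functional $(\xi^\nu)$ where $\xi^\nu$ norms $z^\nu$. Let $c$ and $z_i$ be given by Lemma \ref{lem.opial}.ii in $X_\U$. For each $N$, the finitely many inequalities $\xi_i^\nu(z_j^\nu)<-\frac c2\|z_j^\nu\|$, with $i\ne j$ and $i,j\le N$, hold simultaneously for some $\nu$. Hence $N_X(c/2)=\infty$.

\noindent\textbf{Claim 2.} If iv. fails, then v. fails.

By Lemma \ref{lem.opial}.ii, $X_\U$ contains an infinite obtuse system, and we may assume that $z_i\rightharpoonup m$. The function $g(y)=\lim_{i,\U}\|z_i-y\|$ on $X_\U$ is convex, continuous and coercive. It has a minimizer $a$, which is unique by uniform convexity. By (\ref{far}), $g(m)>g(0)$, so $a\ne m$. Put
$$w_i=z_i-a,\qquad w=m-a\ne0,\qquad c=\frac{\|w\|}{2\sup_i\|w_i\|}\in(0,\tfrac12].$$
Choose representatives $(w_i^\nu)$ and $(w^\nu)$, and functionals $\ell^\nu$ of norm one with $\ell^\nu(w^\nu)=\|w^\nu\|$. Fix $n$. We assert that for some $\nu$ the following holds:
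\begin{equation}\label{orth}
\begin{array}{c}
\text{for every subspace }V\subset X\text{ with }\dim V\le n+1\text{ there is }z\in X\\
\text{such that }\|z\|=\dist(z,V)=1\text{ and }\ell^\nu(z)\ge c.
\end{array}
\end{equation}
Otherwise, for each $\nu$ let $V^\nu$ violate (\ref{orth}). Let $v_i^\nu$ be the point of $V^\nu$ nearest to $w_i^\nu$. The norm of $w_i^\nu-v_i^\nu$ equals its distance from $V^\nu$. Hence
$$\ell^\nu(w_i^\nu-v_i^\nu)\le c\|w_i^\nu-v_i^\nu\|\le c\|w_i^\nu\|.$$
Put $v_i=(v_i^\nu)_\nu$ and $\ell=(\ell^\nu)$. Then $\|w_i-v_i\|\le\|w_i\|$ and $\ell(w_i-v_i)\le\|w\|/2$. The $v_i$ form a bounded sequence in the ultraproduct of the $V^\nu$, which has finite dimension. So $v=\lim_{i,\U}v_i$ exists in norm. We have $g(a+v)\le g(a)$, and hence $v=0$. This gives $\|w\|=\ell(w)=\lim_{i,\U}\ell(w_i-v_i)\le\|w\|/2$, a contradiction.

Take $\nu$ satisfying (\ref{orth}), and let $C=B_X$ and $f=f_{\ell^\nu}$. Run a deterministic method with $n$ evaluations, answering $0$ each time. Let $V$ be the span of the points $u_1,\dots,u_{n+1}$, and take $z$ from (\ref{orth}). By the Hahn--Banach theorem, $z$ has a norming functional $\xi$ which vanishes on $V$. The mapping $Sx=\xi(x)z$ is a projection of norm one. It agrees with all the answers, and $z\in\Omega$. Since $Su_{n+1}=0$, Lemma \ref{lem.test}.iii shows that $u_{n+1}$ is not a $\frac c3$-solution. The number $c$ does not depend on $n$, so v. fails.
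\end{proof}

We apply these results to $p$-norms. Let $1<p<\infty$, $p\ne2$, and $\varphi(t)=|t|^{p-1}\sgn t$. As in Opial's example \cite{O}, we use an asymmetric function with two values. Let the random variable $\zeta$ equal $1$ with probability $\rho$ and $-\frac12$ with probability $1-\rho$, where $\rho/(1-\rho)=2^{-p/2}$. The expectations
$$\mathbb E\zeta=(1-\rho)(2^{-p/2}-2^{-1}),\qquad\mathbb E\varphi(\zeta)=(1-\rho)(2^{-p/2}-2^{1-p})$$
have opposite signs. Replacing $\zeta$ by $-\zeta$ when $p>2$, we obtain numbers $\alpha,\beta\in(0,1)$, depending only on $p$, with
\begin{equation}\label{zeta}
|\zeta|\le1,\qquad\mathbb E\zeta=2\alpha,\qquad\mathbb E\varphi(\zeta)=-\beta.
\end{equation}

\begin{corollary}\label{cor.2}
Let $X$ be uniformly convex and contain an isomorphic copy of $\ell^p$, where $1<p<\infty$ and $p\ne2$. Then $R_X(\varepsilon)=\infty$ for some $\varepsilon>0$. This applies to $\ell^p$, $L^p[0,1]$, the Sobolev spaces $W^{k,p}$ and the Schatten class $\mathcal S_p$, under any equivalent uniformly convex norm.
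\end{corollary}

\begin{proof}
Let $\zeta_1,\zeta_2,\dots\in L^p[0,1]$ be independent copies of $\zeta$. The norming functional of $\zeta_i$ is $\varphi(\zeta_i)/\|\zeta\|_p^{p-1}$, and $\mathbb E\,\varphi(\zeta_i)\zeta_j=-2\alpha\beta$ for $i\ne j$. So $L^p[0,1]$ contains an infinite obtuse system. By Krivine's theorem \cite{K}, $\ell^p$ is finitely representable in every space isomorphic to it. Hence $L^p[0,1]$ is finitely representable in $X$, and embeds isometrically in $X_\U$. Now apply Lemma \ref{lem.opial}.i and Theorem \ref{theo.3}.
\end{proof}

In finite dimensions the obstruction is exponential, and it appears on a simple polytope.

\begin{theorem}\label{theo.4}
Let $1<p<\infty$, $p\ne2$, and put $\gamma=\alpha^2\beta^2/2$. For all $d\ge1$ and $0<\varepsilon\le\alpha/3$,
$$\tfrac12e^{\gamma d}-2\le R_{\ell_p^d}(\varepsilon)\le Q_{\ell_p^d}(\varepsilon)\le(1+6/\varepsilon)^d.$$
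The lower bound already holds when {\rm(\ref{EP})} is one fixed linear program with $2d+1$ constraints and $S$ is a nonexpansive retraction of $C$ onto a segment.
\end{theorem}

\begin{proof}
For $u\in C$ and $z\in\Omega$ we have $\|u-Su\|\le2\|u-z\|$. By Lemma \ref{lem.cut}, also $\|u-Tu\|\le3\|u-z\|$. So a maximal $\frac\varepsilon3$-separated subset of $C$ contains an $\varepsilon$-solution. By comparison of volumes, it has at most $(1+6/\varepsilon)^d$ points. This proves the upper bound.

For the lower bound, give $\R^d$ the norm $(\frac1d\sum_j|x_j|^p)^{1/p}$, which makes it isometric to $\ell_p^d$. The functional $\ell(x)=\frac1d\sum_jx_j$ has norm one. Put
$$C=\{x\in\R^d:\ \alpha|x_j|\le\ell(x)\le\alpha,\ \ j=1,\dots,d\}\subset[-1,1]^d,$$
and take $f=f_\ell$ from Lemma \ref{lem.test} with $c=\alpha$. Then (\ref{EP}) is the problem of maximizing $\ell$ over $C$.

Let $z$ have independent coordinates distributed as $\zeta$. We use Hoeffding's inequality \cite{Ho}: the mean of $d$ independent variables with values in $[-r,r]$ exceeds its expectation by $t$ or more with probability at most $e^{-dt^2/(2r^2)}$. It shows that the event $G=\{\ell(z)\ge\alpha\}$ has probability at least $1-e^{-\gamma d}$. On $G$, the point $b=\alpha z/\ell(z)$ lies in $C$ and $\ell(b)=\alpha$. Thus $(C,f_\ell,S_b)$ is an instance.

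The norming functional of $b$ is a positive multiple of $\psi(x)=\frac1d\sum_j\varphi(z_j)x_j$. Fix $x\in C\setminus\{0\}$, so that $\ell(x)>0$. By (\ref{zeta}), $\mathbb E\psi(x)=-\beta\ell(x)$, and $|\varphi(z_j)x_j|\le\ell(x)/\alpha$. Hoeffding's inequality gives
$$\mathbb P\big(\psi(x)>0\big)\le e^{-\gamma d}.$$
This is also true for $x=0$.

Given a deterministic method with $n$ evaluations, let $u_1,\dots,u_{n+1}$ be its points when all the answers are $0$. As in Claim 1 of Theorem \ref{theo.2}, it can succeed on $S_b$ only if $\psi(u_j)>0$ for some $j$. This has probability at most $(n+1)e^{-\gamma d}$. Averaging over a successful randomized method, we get
$$\tfrac12(1-e^{-\gamma d})\le\tfrac12\mathbb P(G)\le(n+1)e^{-\gamma d},$$
and the lower bound follows.
\end{proof}

\begin{remark}\label{rem.final}
\begin{itemize}
\item The difficulty comes from combining the two problems. Halpern's iteration finds a point with $\|x-Sx\|\le\varepsilon$ in $O(1/\varepsilon)$ evaluations in any normed space \cite{SS}. For (\ref{EP}) alone, let $x_n$ be the point of least norm in $\{z\in C:f(Tx_i,z)\le0,\ 1\le i<n\}$. If $\|x_n-Tx_n\|>\varepsilon$, then Lemma \ref{lem.cut}.i and (\ref{uc}) give $\|x_{n+1}\|\ge\|x_n\|+\omega(\varepsilon/3)$. So $1+1/\omega(\varepsilon/3)$ optimization programs suffice.
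\item In $\ell^p$ with $p\ne2$, Algorithm \ref{alg} with $k_n\to\infty$ converges strongly on every problem, by Theorem \ref{theo.1}. Yet no method has a uniform rate, by Corollary \ref{cor.2}.
\item The lower bounds of Theorems \ref{theo.2} and \ref{theo.4} use that $S$ is evaluated only on its domain $C$, as it is in (\ref{Hieu}). Theorem \ref{theo.3}.v shows that, for deterministic methods, evaluations outside $C$ do not enlarge the class of spaces with a rate.
\end{itemize}
\end{remark}

\section{Examples}\label{ex}

The first example explains why the cuts of Algorithm \ref{alg} are not convex. The other two show that being isomorphic to a Hilbert space is neither sufficient nor necessary for a rate. On $\ell_p^d$ we write $Jx=\|x\|_p^{2-p}(\varphi(x_j))_j$ for the duality mapping, with $J0=0$.

\medskip
\noindent\textit{Example 1.} Let $X=\ell_3^5$, $a=(-2,1,1,1,1)$ and
$$Sx=\tfrac1{12}(-4x_1+x_2+x_3+x_4+x_5)\,a.$$
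Since $Sx=\langle Ja,x\rangle a/\|a\|^2$, this is a projection of norm one onto $\R a$. At $u=\frac12(1,1,1,1,1)$ we have $Su=0$. The Euclidean version of (\ref{bisector}) is the halfspace $\{z:\sum_jz_j\le\frac54\}$. The Bregman cut of \cite{MT05}, which here is $\{z:2\langle Ju,z\rangle\le\|u\|^2\}$, is the same halfspace. It excludes the fixed point $a$.

No other convex cut can be drawn from the equation $Su=0$. Indeed, permuting the coordinates gives five nonexpansive mappings which vanish at $u$. Their five lines of fixed points have convex hull $X$.

\medskip
\noindent\textit{Example 2.} Let $X=L^2([0,1];\ell_p^2)$ with $1<p<\infty$ and $p\ne2$. This space is uniformly convex \cite{D}. Its Banach--Mazur distance from $\ell^2$ is at most $2^{|1/2-1/p|}$, which tends to $1$ as $p\to2$.

Let $y_1,y_2,\ldots\in X$ be independent and uniformly distributed on the three points $(1,0)$, $(0,1)$ and $(-1,-1)$. Then $y_i\rightharpoonup0$. For a constant function $y$, the quantity $\|y_i-y\|^2$ does not depend on $i$. Its gradient at $y=0$ is
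$$-\tfrac23\big(J(1,0)+J(0,1)+J(-1,-1)\big)=-\tfrac23(1-2^{2/p-1})(1,1)\ne0.$$
So $X$ fails Opial's property, and hence so does $X_\U$. By Theorem \ref{theo.3}, an arbitrarily small change of the Hilbert norm can rule out a rate for every method.

\medskip
\noindent\textit{Example 3.} Choose $p_n\in(2,3]$ and integers $d_n$ with $p_n\to2$ and $d_n^{1/2-1/p_n}\to\infty$. Let $X$ be the $\ell^2$-sum of the spaces $\ell_{p_n}^{d_n}$. It is uniformly convex \cite{D}. It is not isomorphic to a Hilbert space, because its $n$-th summand is at distance $d_n^{1/2-1/p_n}$ from Euclidean space. We show that $N_X(c)<\infty$ for all $c$.

For $x\in\ell_p^d$, the Mazur map $\Phi x=\|x\|_p^{1-p/2}(|x_j|^{p/2}\sgn x_j)_j$, with $\Phi0=0$, satisfies $\|\Phi x\|_2=\|x\|_p$. Put
$$\vartheta_p=\max_{0\le t\le1}\big|t^{1-1/p}(1-t)^{1/p}-t^{1/2}(1-t)^{1/2}\big|.$$
Then $\vartheta_p\to0$ as $p\to2$. For unit vectors $x,y$, the $j$-th terms of $\langle Jx,y\rangle$ and $\langle\Phi x,\Phi y\rangle$ differ by at most $\vartheta_p(|x_j|^p+|y_j|^p)$. By homogeneity,
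\begin{equation}\label{mazur}
|\langle Jx,y\rangle-\langle\Phi x,\Phi y\rangle|\le2\vartheta_p\|x\|_p\|y\|_p,\quad\forall x,y\in\ell_p^d.
\end{equation}
The only norming functional of a unit vector $z=(z(n))_n\in X$ is $(Jz(n))_n$.

Fix $c$, and choose $n_0$ with $2\vartheta_{p_n}\le c/4$ for $n>n_0$. Partition the unit ball of the sum of the first $n_0$ summands into finitely many sets of diameter at most $c/4$, say $r$ sets. This splits any $c$-obtuse system into at most $r$ classes. For $z_i,z_j$ in one class, the first $n_0$ summands contribute at least $-c/4$ to $\xi_i(z_j)$. By (\ref{mazur}) and the Cauchy--Schwarz inequality, the vectors $(\Phi z_i(n))_{n>n_0}$ of this class have pairwise inner products at most $-c/2$. They lie in the unit ball of a Hilbert space, so there are at most $1+2/c$ of them. Thus $N_X(c)\le r(1+2/c)$.

By Theorems \ref{theo.2} and \ref{theo.3}, problem (\ref{CP}) can be solved at a guaranteed rate in $X$, and $X$ has Opial's property. Theorem \ref{theo.1} then gives strong convergence as well.

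\medskip
The bounds (\ref{twosided}) describe how the complexity depends on the space, but they are not sharp in $\varepsilon$. In a Hilbert space the upper bound is much weaker than $O(\varepsilon^{-2})$. We do not know whether the exponent $K$ can be chosen independently of $\varepsilon$ when $\delta$ is of power type.

\begin{thebibliography}{99}
\bibitem{BO} E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123--145.
\bibitem{B} R. E. Bruck, On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces, Israel J. Math. 38 (1981), 304--314.
\bibitem{DFZ} C. Daskalakis, G. Farina, B. H. Zhang, Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863 (2026).
\bibitem{D} M. M. Day, Some more uniformly convex spaces, Bull. Amer. Math. Soc. 47 (1941), 504--507.
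\bibitem{FK} C. Fan, J. Kim, Polynomial-time fixed-point computation in every fixed $\ell_p$ norm, arXiv:2612.20066 (2026).
\bibitem{GK} K. Goebel, W. A. Kirk, Topics in Metric Fixed Point Theory, Cambridge University Press, 1990.
\bibitem{GL} J.-P. Gossez, E. Lami Dozo, Some geometric properties related to the fixed point theory for nonexpansive mappings, Pacific J. Math. 40 (1972), 565--573.
\bibitem{HLSW} S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, arXiv:2503.16089 (2025).
\bibitem{Ha} Y. Haugazeau, Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes, Th\`ese, Universit\'e de Paris, 1968.
\bibitem{He} S. Heinrich, Ultraproducts in Banach space theory, J. Reine Angew. Math. 313 (1980), 72--104.
\bibitem{H} D. V. Hieu, A novel hybrid method for equilibrium problems and fixed point problems, arXiv preprint, October 2015.
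\bibitem{Ho} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963), 13--30.
\bibitem{K} J.-L. Krivine, Sous-espaces de dimension finie des espaces de Banach r\'eticul\'es, Ann. of Math. 104 (1976), 1--29.
\bibitem{MS} Yu. V. Malitsky, V. V. Semenov, A hybrid method without extrapolation step for solving variational inequality problems, J. Global Optim. 61 (2015), 193--202.
\bibitem{M} G. Mastroeni, On auxiliary principle for equilibrium problems, in: Equilibrium Problems and Variational Models, Kluwer, 2003, 289--298.
\bibitem{MT05} S. Matsushita, W. Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space, J. Approx. Theory 134 (2005), 257--266.
\bibitem{MT08} S. Matsushita, W. Takahashi, Approximating fixed points of nonexpansive mappings in a Banach space by metric projections, Appl. Math. Comput. 196 (2008), 422--425.
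\bibitem{NT} K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, J. Math. Anal. Appl. 279 (2003), 372--379.
\bibitem{O} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591--597.
\bibitem{P} R. R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.
\bibitem{R} R. A. Rankin, The closest packing of spherical caps in $n$ dimensions, Proc. Glasgow Math. Assoc. 2 (1955), 139--144.
\bibitem{SS} S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017), 640--660.
\bibitem{TTK} W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276--286.
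\bibitem{TZ} W. Takahashi, K. Zembayashi, Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces, Nonlinear Anal. 70 (2009), 45--57.
\bibitem{X} H.-K. Xu, Strong convergence of approximating fixed point sequences for nonexpansive mappings, Bull. Austral. Math. Soc. 74 (2006), 143--151.
\end{thebibliography}

\end{document}
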